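# Universality of the Spectral Norm Error of Compound Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spectral norm of $W-\mathbb EW$, where $W=\frac1nXBX^T$, up to a factor $1+O(r^{-c})$. Here $r$ is the effective rank of the covariance $\Theta$ of the columns of $X$. The matrix $B$ is arbitrary, and no relation between the dimensions is assumed. The columns are independent, but they need not be Gaussian or have independent coordinates. We ask for $q>4$ moments of their marginals and for weak concentration of certain quadratic forms; for isotropic columns the second condition concerns only the length. The value of the norm is given by a variational problem in $2\times2$ matrices and depends on the distribution only through $\Theta$. It yields an explicit logarithm-free bound with optimal leading constants. The result fails for $q=4$.

## I. Introduction

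The distribution of the Gaussian sample covariance matrix was found by Wishart [1]. Speicher [2] placed a deterministic matrix between its two factors. The resulting model includes covariance estimates from correlated samples, lagged autocovariances, and skew-symmetric forms. We use it without assuming normality.

**Definition 1 (Compound Wishart matrix).** Let $X_1,\dots,X_n\in\mathbb R^p$ be independent and centered, with common covariance $\Theta\ne0$. Let $X=[X_1,\dots,X_n]$, and let $B=(b_{ij})\neq0$ be a real $n\times n$ matrix. We set
$$W=\frac1nXBX^T,\qquad W^0=\mathbb EW=\frac{\operatorname{Tr}B}{n}\Theta,$$
$$\sigma=\|B\|,\qquad \kappa=\|B\|_{\rm Frob},\qquad r=\frac{\operatorname{Tr}\Theta}{\|\Theta\|}\le p .$$

For Gaussian columns, the main theorem of Soloveychik [3] states that
$$\mathbb E\|W-W^0\|\le\frac{24\lceil\ln 2p\rceil^2\sqrt p\,(4\sigma+\sqrt\pi\,\kappa/\sigma)}{n}\|\Theta\|.$$
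A term of order $\sigma p\|\Theta\|/n$ has to be added in general: for $n=1$, $B=1$ and $\Theta=I$, the left side is at least $p-1$. Paulin, Mackey and Tropp [4] treated bounded entries, with logarithmic losses. Cui, Zhang and Liu [5] removed the logarithms for Gaussian columns and symmetric $B$. For sub-Gaussian columns and arbitrary $B$, the same authors [6] proved the bound $C(\kappa\sqrt p+\sigma p)\|\Theta\|/n$ and posed the heavy-tailed case as a problem.

More is known in special cases.

- For Gaussian columns and $B=I$, Koltchinskii and Lounici [7] found the order of the error in terms of $r$. Han [8] obtained its value up to a factor $1+O(r^{-1/2})$; see also [9].
- Intrinsic freeness [10, 11] compares Gaussian matrices with free models, with errors logarithmic in the ambient dimension. Its extension to independent sums [12] requires summands much smaller than the sum. This fails here when $n\asymp p$.
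- For $B=I$ and heavy tails, bounds up to constants appear in [13, 14]. The Bai–Yin edge [15] was extended to dependent coordinates in [16], under tail bounds for all projections. Tracy–Widom limits under concentration of all quadratic forms were proved in [17, 18]. The last three works assume $n\asymp p$.
- Edge results that allow general deterministic factors, such as [19, 20], assume independent entries and comparable dimensions.

We answer two questions for every $B$, $\Theta$, $n$ and $p$.

- **Size of the error.** What is $\|W-W^0\|$, including the leading constant?
- **Dependence on the distribution.** Does this value change when the columns are heavy-tailed and have dependent coordinates?

Theorem 1 gives the value and shows that it does not change. To our knowledge, no earlier result identifies the leading constant for general $B$ when the columns are non-Gaussian with dependent coordinates, even for $n\asymp p$. Our exponent $c$ is small, and for Gaussian columns with $B=I$ the error term of [8] is better.

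Section II states the results, Section III prepares the tools, and Section IV contains the proof.

### Notations

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. For random matrices, $\langle F,G\rangle=\mathbb E\operatorname{Tr}F^TG$ and $\|F\|_2^2=\mathbb E|F|^2$. Scalars are identified with multiples of the identity.

A $2\times2$ matrix $\Lambda$ acts on $\mathbb R^2\otimes\mathbb R^n$ as $\Lambda\otimes I_n$. For a matrix $Q$ on this space, $Q_{ij}$ is the $2\times2$ block with $\mathbb R^n$-indices $i,j$, and $\operatorname{Tr}_nQ=\sum_iQ_{ii}$. We put
$$\mathcal B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad\bar\Theta=\Theta/\|\Theta\|,$$
and denote the eigenvalues of $\bar\Theta$ by $\theta_1,\dots,\theta_p$. Note that $\operatorname{Tr}_n\mathcal B^2=\kappa^2I_2$ and $\sum_a\theta_a=r$.

## II. Problem Formulation and the Main Results

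**Assumption 1.** There are $q>4$, $s>2$, $\beta>0$ and $K\ge1$ such that for every $i$, every unit vector $x$ and every function $\varphi:\mathbb R\to[-1,1]$,
$$\mathbb E|x^TX_i|^q\le K\|\Theta\|^{q/2},\tag{A1}$$
$$\mathbb E\big|X_i^T\varphi(\Theta)X_i-\operatorname{Tr}\Theta\varphi(\Theta)\big|^s\le Kr^{-1-\beta}(\operatorname{Tr}\Theta)^s.\tag{A2}$$

The assumption holds with dimension-free constants in the following cases.

- *Independent coordinates.* Let $X_i=\Theta^{1/2}\xi_i$, where $\xi_i$ has independent standardized entries with bounded $q$-th moments, $q>4$. This includes the Gaussian case. Rosenthal's inequality gives (A1). For $s=q/2$, the left side of (A2) is at most $C(\operatorname{Tr}\Theta^2)^{s/2}$ by [21, Lemma B.26], so one can take $\beta=q/4-1$.
- *Log-concave columns.* Borell's lemma gives (A1). The Poincaré constant is at most $C(\operatorname{Tr}\Theta^2)^{1/2}$ by [22]. The $L^8$ form of the Poincaré inequality then gives (A2) with $s=8$ and $\beta=1$.
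- *Isotropic columns.* If $\Theta=I$, then (A2) concerns only $|X_i|$. Every isotropic law on the sphere of radius $\sqrt p$ that satisfies (A1) is covered.

**Definition 2.** For $\lambda>0$ and a symmetric $2\times2$ matrix $S\prec\lambda$, let
$$\Lambda(\lambda,S)=\Big(\frac1r\sum_a\theta_a(\lambda-\theta_aS)^{-1}\Big)^{-1}.$$
When $\Lambda=\Lambda(\lambda,S)\succ\mathcal B$, let
$$T(\lambda,S)=\frac1r\operatorname{Tr}_n\big[\mathcal B(\Lambda-\mathcal B)^{-1}\mathcal B\big].$$
The pair $(\lambda,S)$ is *feasible* if $\Lambda\succ\mathcal B$ and $T(\lambda,S)\preceq S$. We denote by $\Psi=\Psi(B,\Theta)$ the infimum of $\lambda$ over feasible pairs.

This is a variational formula of the kind introduced by Lehner [23] for free operators. It is the natural prediction for Gaussian columns. The point of the theorem is that it holds for all laws in Assumption 1, uniformly in $B$ and in the dimensions.

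### Main results

**Theorem 1.** Under Assumption 1 there are $c=c(q,s,\beta)>0$ and $C=C(q,s,\beta,K)$ such that, for all $n$, $p$, $B$ and $\Theta$,
$$\mathbb E\left|\,\|W-W^0\|-\frac{\operatorname{Tr}\Theta}{n}\Psi\right|\le Cr^{-c}\,\frac{\operatorname{Tr}\Theta}{n}\Psi.\tag{1}$$
Moreover,
$$\frac13\Big(\sigma+\frac\kappa{\sqrt r}\Big)\le\Psi\le\sigma+\frac{2\kappa}{\sqrt r}.\tag{2}$$

**Corollary 1 (Universality).** Let $W_G$ be the Gaussian compound Wishart matrix with the same $B$ and $\Theta$. Under Assumption 1, as $r\to\infty$ and uniformly in $n$, $p$ and $B$,
$$\mathbb E\|W-W^0\|=\big(1+O(r^{-c})\big)\,\mathbb E\|W_G-W^0\|.$$

**Corollary 2 (Explicit bound).** Under Assumption 1,
$$\mathbb E\|W-W^0\|\le(1+Cr^{-c})\,\frac{2\kappa\sqrt r+\sigma r}{n}\,\|\Theta\|.$$
In particular, for any sequence of shape matrices with $\operatorname{Tr}B_n=n$, this bounds $\mathbb E\|W_n-\Theta\|$ with constants independent of $n$.

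The constants $2$ and $1$ cannot be lowered, by the Bai–Yin law for $B=I$ and $\Theta=I$. For other shape matrices, (1) is more precise.

**Example.** Let $\Theta=I$ and $B^T=-B$, the case that motivated [3]. Then $\Lambda=\lambda-S$, and $\Psi$ is the infimum of the convex function $\Lambda\mapsto\|\Lambda+T\|$ over $\Lambda\succ0$ with $\Lambda\succ\mathcal B$. This problem is invariant under rotations of $\mathbb R^2$, so we may take $\Lambda$ scalar. If $\mu_j$ are the singular values of $B$, we obtain
$$\Psi=\inf_{t>\sigma}\Big(t+\frac1p\sum_{j=1}^n\frac{t\mu_j^2}{t^2-\mu_j^2}\Big).$$

**Remark 1 (The thresholds are sharp).** Take $\Theta=I$, $B=I$ and $n=\lfloor p/9\rfloor$, so that $\Psi\le15/9$. In both examples below, $n\|W-W^0\|/p\ge17/9$ with probability bounded away from zero, so (1) fails.

- *The case $q=4$.* For $p=4^j$ there are $p/2$ mutually unbiased orthonormal bases of $\mathbb R^p$ [24]. Let $X_i=\pm\sqrt p\,e$, with $e$ uniform on their union and a symmetric sign. The matrices $ee^T-I/p$ coming from different bases are orthogonal. Bessel's inequality gives $\sum_e(e^Tx)^4\le3/2$, so $\mathbb E(x^TX_i)^4\le3$. There are only $p^2/2$ lines, so two columns are parallel with probability tending to $1-e^{-1/81}$.
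- *The case $\beta=0$.* Multiply a random sign vector by an independent scalar. Let the square of this scalar be $2$ with probability $1/p$ and $(p-2)/(p-1)$ otherwise. Some column has squared length $2p$ with probability tending to $1-e^{-1/9}$.

## III. Preliminaries

### A. Proof outline

We regard $W-W^0$ as a multiplication operator on random vectors of low Hoeffding degree, and split $X^T$ into two parts with simple algebraic rules. Such splittings are familiar from free Khintchine inequalities [25]. Creation and annihilation operators on Fock spaces have recently been used for matrix concentration in [26].

For the upper bound, we smooth the top eigenprojection until it has low degree. The smoothed function stays pointwise bounded. Rare pairs of nearly parallel columns, which would spoil high trace moments, therefore contribute little.

For the lower bound, we build an approximate resolvent by a non-backtracking expansion. If the norm were noticeably smaller than $\Psi$, this resolvent would produce a feasible pair with $\lambda<\Psi$.

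### B. Normalization and truncation

Both sides of (1) are homogeneous in $X$ and in $B$. We therefore assume that
$$\operatorname{Tr}\Theta=1,\qquad\sigma+\kappa/\sqrt r=1.$$
Then $\|\mathcal B\|\le1$ and $|\mathcal B|^2\le2r$. Lemma 1 below shows that $\Psi\in[1/3,2]$. With $\Delta=n(W-W^0)$, we must prove $\mathbb E\big|\|\Delta\|-\Psi\big|\le Cr^{-c}$.

Let $E_i$ denote integration over $X_i$. Suppose $\xi_{ij}$ is a function of $X_i,X_j$, with $E_i\xi_{ij}=E_j\xi_{ij}=0$ for $i\ne j$. Terms indexed by different sets $\{i,j\}$ are then orthogonal after centering, so
$$\Big\|\sum_{i,j}b_{ij}(\xi_{ij}-\mathbb E\xi_{ij})\Big\|_2^2\le2r\max_{i,j}\|\xi_{ij}\|_2^2.\tag{3}$$
In particular $\|\Delta\|_2^2\le Cr$. This settles bounded $r$, and we assume from now on that $r$ is large.

Let $\mathcal E_i=\{|X_i|^2>2\}$. By (A2) with $\varphi=1$, we have $\mathbb E|X_i|^41_{\mathcal E_i}\le Cr^{-1-\beta}$. Put
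$$\tilde X_i=X_i1_{\mathcal E_i^c}+\mathbb E(X_i1_{\mathcal E_i}).$$
This vector is centered, and the added constant has length at most $Cr^{-1-\beta}$. It follows that $\|X_iX_j^T-\tilde X_i\tilde X_j^T\|_2^2\le Cr^{-1-\beta}$ for all $i,j$. By (3), replacing $X_i$ by $\tilde X_i$ changes $\Delta$ by at most $Cr^{-\beta/2}$ in $\|\cdot\|_2$.

We make this replacement, center $\Delta$ by its new mean, and drop the tildes. With $\Theta_i=r\,\mathbb EX_iX_i^T$, we now have
$$|X_i|\le2,\qquad\|\Theta_i-\bar\Theta\|\le Cr^{-\beta},\qquad\mathbb E|x^TX_i|^q\le Cr^{-q/2}|x|^q,\tag{4}$$
$$\mathbb E\big|X_i^T\varphi(\bar\Theta)X_i-r^{-1}\operatorname{Tr}\bar\Theta\varphi(\bar\Theta)\big|^s\le Cr^{-1-\beta}\qquad(|\varphi|\le1).\tag{5}$$
For (5), note that the quadratic form has moved by $O(r^{-1-\beta})$ outside $\mathcal E_i$ and is bounded on $\mathcal E_i$.

**Conventions.** Let $k=\lceil r^\alpha\rceil$ and $\eta=k^{-1/2}$, where $\alpha\in(0,1)$. We write $k^{O(1)}$ for a quantity at most $Ck^{C'}$, and $\nu$ for a quantity at most $Ck^{C'}r^{-c'}$. The exponents $C',c'>0$ depend on $q,s,\beta$ but not on $\alpha$. Only finitely many pairs of exponents occur, so we fix $\alpha$ small enough that every $\nu$ is $O(1/k)$. In identities between random matrices, $O(\cdot)$ refers to $\|\cdot\|_2$.

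### C. The variational problem

Call a matrix $D$ on $\mathbb R^2\otimes\mathbb R^p$ *spectral* if its four $p\times p$ blocks are functions of $\bar\Theta$. It then acts as a $2\times2$ matrix $D(\theta)$ on the eigenspace of $\theta$. Put
$$m(D)=\frac1r\sum_a\theta_aD(\theta_a).$$
This is a convex combination, so $\|m(D)\|\le\|D\|$. To a pair $(\lambda,S)$ we attach
$$Z=\lambda-S\otimes\bar\Theta,\qquad\Lambda=m(Z^{-1})^{-1},\qquad N=(\Lambda-\mathcal B)^{-1}.$$
When $Z$ increases in the semidefinite order, $\Lambda$ increases and $T$ decreases.

**Lemma 1.** The bounds (2) hold. For each $\lambda\in[\Psi+\eta,3]$ there is $S\succeq0$ with $T(\lambda,S)=S$ and
$$\eta/2\preceq Z\preceq3,\qquad\eta/2\preceq\Lambda\preceq3,\qquad\Lambda-\mathcal B\succeq\eta^2/12.$$
There is also a spectral matrix $Y$ with $\eta/2\preceq Y\preceq3$ and
$$\frac1r\operatorname{Tr}_n\big[\mathcal BN\Lambda\,m(Z^{-1}YZ^{-1})\,\Lambda N\mathcal B\big]\otimes\bar\Theta\preceq Y-\eta/2.\tag{6}$$

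*Proof.* For $S=\kappa/\sqrt r$ and $\lambda=\sigma+2\kappa/\sqrt r$ we have $\Lambda\succeq\sigma+\kappa/\sqrt r$. Hence $T\preceq S$, and this pair is feasible. Conversely, a feasible pair has $S\succeq0$, so $\lambda\succeq\Lambda\succ\mathcal B$. Thus $\lambda>\sigma$ and $\lambda\succ S\succeq\kappa^2/(2\lambda r)$. This proves (2).

Choose a feasible pair $(\lambda_0,S_0)$ with $\lambda_0\le\lambda-\eta/2$, and mark its matrices with the subscript $0$. The map $T(\lambda,\cdot)$ is continuous and increasing, and it sends $\{0\preceq S\preceq S_0\}$ into itself. The iterates of $0$ therefore increase to a fixed point $S\preceq S_0$. Set
$$Y=Z-Z_0=\lambda-\lambda_0+(S_0-S)\otimes\bar\Theta.$$
Then $\eta/2\preceq Y\preceq Z\preceq3$, which also gives the bounds on $\Lambda$. Since $Z\succeq(\lambda/\lambda_0)Z_0$, we have
$$\Lambda-\mathcal B\succeq\Lambda-\Lambda_0\succeq(1-\lambda_0/\lambda)\Lambda\succeq\eta^2/12.$$

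For $y\in\mathbb R^2$,
$$y^T\Lambda_0y=\min\Big\{\sum_a\frac{\theta_a}ry_a^TZ_0(\theta_a)y_a:\ \sum_a\frac{\theta_a}ry_a=y\Big\}.$$
Choosing $y_a=Z(\theta_a)^{-1}\Lambda y$ shows that $\Lambda-\Lambda_0\succeq\Lambda\,m(Z^{-1}YZ^{-1})\Lambda$. Also $N_0\succeq N+N(\Lambda-\Lambda_0)N$. Hence the $2\times2$ matrix in (6) is at most $T(\lambda_0,S_0)-S\preceq S_0-S$, and (6) follows. ∎

### D. Splitting the data matrix

Let $P_i=I-E_i$. The Hoeffding components
$$F_J=\prod_{j\in J}P_j\prod_{j\notin J}E_j\,F,\qquad J\subset\{1,\dots,n\},$$
are orthogonal and sum to $F$. The *degree* of $F$ is the largest $|J|$ with $F_J\ne0$. The degree of a product is at most the sum of the degrees. If $F$ and all $w_i$ have degree at most $\ell$, comparison of components gives
$$\sum_i\|P_iF\|_2^2\le\ell\|F\|_2^2,\qquad\Big\|\sum_iP_iw_i\Big\|_2^2\le\ell\sum_i\|w_i\|_2^2.\tag{7}$$

Write $\mathbf X_i=I_2\otimes X_i$ and $\mathbf X=I_2\otimes X$, and let
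$$A=\mathbf X\mathcal B\mathbf X^T-\frac1r\sum_i\mathcal B_{ii}\otimes\Theta_i=\begin{pmatrix}0&\Delta\\\Delta^T&0\end{pmatrix}.$$
The largest eigenvalue of $A$ is $\|A\|=\|\Delta\|$.

Below, $F$ is a random matrix with $2p$ rows. A *family* $w=(w_i)_{i\le n}$ consists of random matrices with two rows each, and is viewed as one matrix with $2n$ rows. Define
$$(UF)_i=\mathbf X_i^TP_iF,\qquad(VF)_i=\mathbf X_i^TE_iF.$$
Then $\mathbf X^TF=UF+VF$. The adjoints are
$$U^*w=\sum_iP_i(\mathbf X_iw_i),\qquad V^*w=\sum_iE_i(\mathbf X_iw_i).$$
The operators $U$ and $V^*$ do not raise the degree, while $U^*$ and $V$ raise it by at most one.

**Lemma 2.** Let $F$ and $w$ have degree at most $\ell$, where $\ell\ge1$, and let $Q$ be deterministic.

(a) $\|UF\|_2\le2\sqrt\ell\,\|F\|_2$ and $\|U^*w\|_2\le C\sqrt\ell\,\|w\|_2$.

(b) If $Q$ is $2n\times2n$, then
$$\Big\|V^*QVF-\frac1r\sum_i(Q_{ii}\otimes\Theta_i)F\Big\|_2\le\frac{C\ell}r|Q|\,\|F\|_2.$$

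(c) For $Q$ of any compatible size, $\|QVF\|_2\le C\sqrt{\ell/r}\,|Q|\,\|F\|_2$ and $\|V^*Qw\|_2\le C\sqrt{\ell/r}\,|Q|\,\|w\|_2$.

*Proof.* Part (a) follows from (7) and $|X_i|\le2$.

For (b), it suffices to test against $G$ of degree at most $\ell+1$. Since $X_i$ is centered, $(VG)_i=P_i(VG)_i$. For $i\ne j$ this gives
$$\langle(VG)_i,Q_{ij}(VF)_j\rangle=\langle(VP_jG)_i,Q_{ij}(VP_iF)_j\rangle.$$
For $i=j$ the left side equals
$$r^{-1}\langle G,(Q_{ii}\otimes\Theta_i)F\rangle-r^{-1}\langle P_iG,(Q_{ii}\otimes\Theta_i)P_iF\rangle.$$
We have $\|(VF)_i\|_2\le Cr^{-1/2}\|F\|_2$. So after the main term is removed, the $(i,j)$ contribution is at most $Cr^{-1}|Q_{ij}|\,\|P_jG\|_2\|P_iF\|_2$. Now apply Cauchy–Schwarz and (7).

The first bound in (c) is (b) applied to $Q^TQ$. The second follows by duality. ∎

We record three consequences. First, let $F$ have degree $O(k)$ and let $Q=\mathcal BM\mathcal B$ with $\|M\|\le k^{O(1)}$. Then $|Q|\le k^{O(1)}\sqrt r$ and $\sum_i\|Q_{ii}\|\le k^{O(1)}r$. By (b) and (4),
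$$V^*QVF=(r^{-1}\operatorname{Tr}_nQ\otimes\bar\Theta)F+O(\nu\|F\|_2).\tag{8}$$

Second, (b) with $Q=\mathcal B$ shows that for $F$ of degree at most $\ell$,
$$AF=U^*\mathcal BUF+U^*\mathcal BVF+V^*\mathcal BUF+O(\ell r^{-1/2}\|F\|_2).\tag{9}$$

Third, (9) and Lemma 2 give $\|AF\|_2\le C\ell\|F\|_2$. The matrix $A^j$ has degree at most $2j$, so $\mathbb E\|A\|^{2j}\le\|A^j\|_2^2\le Cr(Cj)^{2j}$. Taking $j=\lceil\ln r\rceil$, we get
$$(\mathbb E\|A\|^2)^{1/2}\le C\ln r.\tag{10}$$

### E. Nearly affine families

A family $w$ is *nearly affine of size $\tau$* if
$$w_i=y_i+\mathbf X_i^Tz_i+e_i,$$
where all terms have degree $O(k)$, the matrices $y_i,z_i$ do not depend on $X_i$, and
$$\sum_i\big(\|y_i\|_2^2+r^{-1}\|z_i\|_2^2\big)\le k^{O(1)}\tau^2,\qquad\|e\|_2\le\nu\tau.$$
A deterministic family $w$ is nearly affine of size $|w|$. For any real random variable $\xi$, Cauchy–Schwarz and (4) give
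$$E_i\big(\xi^2|y_i+\mathbf X_i^Tz_i|^2\big)\le C(E_i\xi^4)^{1/2}\big(|y_i|^2+r^{-1}|z_i|^2\big).\tag{11}$$
Projections acting on variables other than $X_i$ preserve the form $y_i+\mathbf X_i^Tz_i$, so (11) also applies after such a projection.

**Lemma 3.** (a) If $F$ has degree $O(k)$ and $M$ is deterministic with $\|M\|\le k^{O(1)}$, then $M\mathcal BVF$ is nearly affine of size $\|F\|_2$.

(b) Let $w$ be nearly affine of size $\tau$. For every spectral $D$ and deterministic $x\in\mathbb R^{2p}$,
$$\|UDU^*w-m(D)w\|_2\le\nu\tau\|D\|,\qquad\|x^TU^*w\|_2\le\nu\tau|x|.$$

*Proof.* (a) Put $Q=M\mathcal B$, and split $F=E_iF+P_iF$ in the $i$-th entry of $QVF$. This gives the required form, with
$$y_i=E_i(QVF)_i,\qquad z_i=(Q_{ii}\otimes I_p)E_iF,\qquad e_i=(QVP_iF)_i.$$
The bound on $y$ and $z$ follows from Lemma 2(c) and $|Q|\le k^{O(1)}\sqrt r$. Applied to the $i$-th block row of $Q$, Lemma 2(c) also gives $\|e_i\|_2\le C\sqrt{k/r}\,\|Q\|\,\|P_iF\|_2$. Sum the squares using (7).

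(b) By Lemma 2(a), we may assume $e=0$. Take $\|D\|=1$. Then
$$(UDU^*w)_i=\mathbf X_i^TD\mathbf X_iw_i-\mathbf X_i^TD\,E_i(\mathbf X_iw_i)+\sum_{j\ne i}P_j\big(\mathbf X_i^TD\mathbf X_j\,P_iw_j\big).$$

The matrix $\mathbf X_i^TD\mathbf X_i-m(D)$ is bounded, and its fourth moment is $O(r^{-c'})$ by (5). So by (11), the first terms form the family $m(D)w+O(\nu\tau)$.

In the second term, $E_i(\mathbf X_iw_i)$ does not depend on $X_i$. The norm of this term is therefore at most $Cr^{-1/2}\|w_i\|_2$.

For the third term, (4) gives $(E_j|\mathbf X_i^TD\mathbf X_j|^4)^{1/2}\le C/r$. By (7) and (11), the sum over $i$ of the squared norms is at most
$$\frac{Ck}r\sum_{i\ne j}\big(\|P_iy_j\|_2^2+r^{-1}\|P_iz_j\|_2^2\big)\le\frac{k^{O(1)}}r\tau^2.$$

Finally, $x^TU^*w=\sum_iP_i(x^T\mathbf X_iw_i)$. Apply (7), and then (11) with $\xi=|\mathbf X_i^Tx|$. ∎

### F. Smoothing the top eigenprojection

The next lemma uses a matrix form of the Stroock–Varopoulos inequality for entropy dissipation; see [27] for the scalar case.

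**Lemma 4.** For every event $\mathcal E$ there are a random $2p\times2p$ matrix $F^0$ with $|F^0|\le1$ and an integer $\ell\le2k$ such that $F=\sum_{|J|\le\ell}F^0_J$ satisfies
$$\|F\|_2^2\le\mathbb P(\mathcal E),\qquad\langle F,AF\rangle\ge\mathbb E(1_{\mathcal E}\|A\|)-Ck^{-1/4}.$$

*Proof.* Let $z$ be a measurable unit top eigenvector of $A$, and let $\rho=1_{\mathcal E}zz^T$. The operator $R_t=\prod_i(E_i+e^{-t}P_i)$ averages over resampling each column with probability $1-e^{-t}$. Thus $\rho_t=R_t\rho$ is positive semidefinite and has trace at most one. Put $\zeta=r^{-2}$ and
$$G_t=(\rho_t+\zeta)^{1/2}-\zeta^{1/2}.$$

*Step 1: small total influence.* For positive definite matrices $L,L'$,
$$\operatorname{Tr}(L-L')(\ln L-\ln L')\ge4|L^{1/2}-L'^{1/2}|^2.$$
Indeed, expand both sides in the two eigenbases and use $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$.

Let $\psi(x)=\int_0^x\ln(1+y/\zeta)\,dy$. We apply the inequality to $\rho_t+\zeta$ and its copy with $X_i$ resampled, and obtain
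$$-\frac d{dt}\mathbb E\operatorname{Tr}\psi(\rho_t)=\sum_i\langle P_i\rho_t,\ln(\rho_t+\zeta)\rangle\ge4\sum_i\|P_iG_t\|_2^2.$$
Since $0\le\operatorname{Tr}\psi(\rho_t)\le\ln(1+r^2)$, there is $t\le k^{-1/3}$ for which $F^0=G_t$ satisfies
$$\mathcal D:=\sum_J|J|\,\|F^0_J\|_2^2=\sum_i\|P_iF^0\|_2^2\le Ck^{1/3}\ln r.$$
The identity $\rho_t=(F^0)^2+2\sqrt\zeta\,F^0$ shows that $|F^0|\le1$ and $\|F^0\|_2^2\le\mathbb P(\mathcal E)$.

*Step 2: the value is preserved.* Write $A=A_1+A_2$ according to degree. Then $A_1=4R_{\ln2}A-A$, so $\mathbb E\|A_1\|\le5\,\mathbb E\|A\|$. Since
$$A-R_tA=(1-e^{-2t})A-(e^{-t}-e^{-2t})A_1,$$
we get $\mathbb E\|A-R_tA\|\le7t\,\mathbb E\|A\|$. Using (10) and $\|A\|_2\le C\sqrt r$,
$$\langle F^0,AF^0\rangle=\langle R_tA,\rho\rangle-2\sqrt\zeta\,\langle A,F^0\rangle\ge\mathbb E(1_{\mathcal E}\|A\|)-Ck^{-1/3}\ln r.$$

*Step 3: cutting the degree.* By averaging, there is $\ell\in[k,2k]$ such that the components of $F^0$ with $\ell-1\le|J|\le\ell+2$ have total squared norm at most $C\mathcal D/k^2$. We have
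$$\langle F^0,AF^0\rangle-\langle F,AF\rangle=\langle F^0-F,AF^0\rangle+\langle F^0-F,AF\rangle.$$
The first term is at most $C(\mathcal D/k)^{1/2}\ln r$, by (10) and $|F^0|\le1$. Multiplication by $A$ raises the degree by at most two, so only the four degrees above enter the second term. That term is therefore at most $Ck\cdot\mathcal D/k^2$. Both bounds are $O(k^{-1/4})$. ∎

## IV. Proof of Theorem 1

### A. Removing collisions

**Proposition 1.** Let $\lambda=\Psi+\eta$. If $|F^0|\le1$ and $F=\sum_{|J|\le\ell}F^0_J$ with $\ell\le2k$, then
$$\langle F,AF\rangle\le\lambda\|F\|_2^2+\nu.$$

*Proof.* Take $S,Z,\Lambda,N$ from Lemma 1. Let $\varepsilon=r^{-\gamma}$, with $\gamma>0$ to be chosen. We use three notions:

- $i$ is *defective* if $\|\mathbf X_i^TZ^{-1}\mathbf X_i-\Lambda^{-1}\|>\varepsilon\|Z^{-1}\|$;
- $i\ne j$ *collide* if $\|\mathbf X_i^TZ^{-1}\mathbf X_j\|>\varepsilon\|Z^{-1}\|$;
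- $i$ is *heavy* if $\sum_j|\mathcal B_{ij}|^2>\varepsilon^2$, and *light* otherwise.

The set $H$ of heavy indices is deterministic and has at most $2r\varepsilon^{-2}$ elements. By (5), an index is defective with probability at most $\pi_1=C\varepsilon^{-s}r^{-1-\beta}$. By (4), conditionally on $X_j$, a collision of $i$ with $j$ has probability at most $\pi_2=C\varepsilon^{-q}r^{-q/2}$. Because $\beta>0$ and $q>4$, we can fix $\gamma=\gamma(q,s,\beta)$ so that
$$r\varepsilon^{-2}\pi_1+(r\varepsilon^{-2})^2\pi_2\le C\varepsilon^2.\tag{12}$$

For each $J$ and each outcome, partition $J$ as follows:

- $J_2$ consists of the light indices that are defective or collide with an element of $J$;
- $J_3$ consists of the heavy indices that are defective or collide with an element of $J\cap H$;
- $J_1$ is the rest.

No element of $J_1$ is defective, and no two of its elements collide.

For $J\ni i$, let $\Pi_{J,i}=\prod_{j\in J\setminus\{i\}}P_j\prod_{j\notin J}E_j$. For fixed $i$ these are mutually orthogonal projections that do not act on $X_i$. The function $\mathbf X_i^TF_J$ lies in the range of $\Pi_{J,i}$. Hence $UF=u^1+u^2+u^3$, where
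$$u^h_i=\sum_{J\ni i}\Pi_{J,i}\big(1_{\{i\in J_h\}}\mathbf X_i^TF_J\big),\qquad h=1,2,3.$$
These families have degree at most $\ell$. For any $2\times2$ matrix $L$,
$$\|Lu^h\|_2^2\le\sum_J\mathbb E\sum_{i\in J_h}|L\mathbf X_i^TF_J|^2.\tag{13}$$
In particular $\|u^h\|_2^2\le4\ell$.

*The part $u^1$.* The block matrix $(\Lambda^{1/2}\mathbf X_i^TZ^{-1}\mathbf X_j\Lambda^{1/2})_{i,j\in J_1}$ is within $C\ell\varepsilon/\eta=\nu$ of the identity. It follows that $\sum_{i\in J_1}\mathbf X_i\Lambda\mathbf X_i^T\preceq(1+\nu)Z$. By (13),
$$\langle u^1,\Lambda u^1\rangle\le\langle F,ZF\rangle+\nu.\tag{14}$$

*The part $u^3$.* By orthogonality in the variables other than $X_i,X_j$,
$$\sum_{J\ni i,j}\mathbb E\,1_{\{i,j\text{ collide}\}}|F^0_J|^2=\mathbb E\,1_{\{i,j\text{ collide}\}}|P_iP_jF^0|^2\le16\pi_2.$$
In the same way, $\sum_{J\ni i}\mathbb E\,1_{\{i\text{ defective}\}}|F^0_J|^2\le4\pi_1$. Each $F_J$ equals $F^0_J$ or zero. So (13) and (12) give
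$$\|u^3\|_2^2\le C(|H|\pi_1+|H|^2\pi_2)\le C\varepsilon^2.$$

*The part $u^2$.* For $|J|\le\ell$ we have $E_i1_{\{i\in J_2\}}\le\pi_1+\ell\pi_2\le\nu$. Conditional Cauchy–Schwarz then gives $\sum_i\|E_iu^2_i\|_2^2\le\nu$. Since $u^2_i=0$ for heavy $i$, (7) gives
$$\sum_j\Big\|\sum_i\mathcal B_{ji}P_iu^2_i\Big\|_2^2\le\ell\varepsilon^2\|u^2\|_2^2\le\nu.$$
Hence $\|\mathcal Bu^2\|_2\le\nu$.

Next let $w=\mathcal BVF$. It is nearly affine by Lemma 3(a), so write $w=w'+e$ with $w'_i=y_i+\mathbf X_i^Tz_i$. Then $|\langle u^2,e\rangle|\le\nu$, and
$$|\langle u^2,w'\rangle|^2=\Big|\sum_i\sum_{J\ni i}\big\langle\mathbf X_i^TF_J,\,1_{\{i\in J_2\}}\Pi_{J,i}w'_i\big\rangle\Big|^2\le4\ell\sum_i\sum_{\substack{J\ni i\\|J|\le\ell}}\big\|1_{\{i\in J_2\}}\Pi_{J,i}w'_i\big\|_2^2.$$
By (11) with $\xi=1_{\{i\in J_2\}}$, the right side is at most $\nu$.

*Conclusion.* These estimates and (9) yield
$$\langle F,AF\rangle=\langle u^1,\mathcal Bu^1\rangle+2\langle u^1,w\rangle+O(\nu).$$
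Since $\Lambda-\mathcal B\succ0$, we have $2\langle u^1,w\rangle\le\langle u^1,(\Lambda-\mathcal B)u^1\rangle+\langle w,Nw\rangle$. By (8) and $T(\lambda,S)=S$,
$$\langle w,Nw\rangle=\langle F,(S\otimes\bar\Theta)F\rangle+O(\nu).$$
Adding (14) proves the claim, because $Z+S\otimes\bar\Theta=\lambda$. ∎

### B. An approximate resolvent

**Proposition 2.** Let $\lambda\in[\Psi+\eta,3]$, and take $S,Z,\Lambda$ from Lemma 1. Let $x\in\mathbb R^{2p}$ and $a\in\mathbb R^{2n}$ be deterministic, with $|x|,|a|\le1$. There is a random vector $F\in\mathbb R^{2p}$ such that, for every deterministic unit vector $x'$,
$$(\lambda-A)F=x+\mathbf X(\Lambda-\mathcal B)a+O(\nu),\tag{15}$$
$$x'^TF=x'^TZ^{-1}x+O(\nu),\qquad a^T\mathbf X^TF=|a|^2+O(\nu).\tag{16}$$

*Proof.* Define
$$F_0=Z^{-1}(x+U^*\Lambda a),\qquad F_{t+1}=Z^{-1}U^*\Lambda N\mathcal BVF_t,\qquad F=\sum_{t=0}^kF_t.$$
In this proof the subscript $t$ counts iterations. For $t\le k+1$, the degree of $F_t$ is $O(k)$. Since $m(Z^{-1})=\Lambda^{-1}$ and $U$ annihilates deterministic vectors, Lemma 3 gives
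$$UF_0=a+O(\nu),\qquad UF_{t+1}=N\mathcal BVF_t+O(\nu\|F_t\|_2).\tag{17}$$

We claim that the terms decay. Put $w=\Lambda N\mathcal BVF_t$. By Lemma 3, (8) and (6),
$$\begin{aligned}\langle F_{t+1},YF_{t+1}\rangle&=\langle w,UZ^{-1}YZ^{-1}U^*w\rangle\\&\le\langle F_t,(Y-\eta/2)F_t\rangle+\nu\|F_t\|_2^2\\&\le(1-\eta/12)\langle F_t,YF_t\rangle.\end{aligned}$$
Thus $\|F_t\|_2\le k^{O(1)}e^{-\eta t/24}$. In particular, $\|F\|_2\le k^{O(1)}$, and both $F_k$ and $F_{k+1}$ are $O(\nu)$. Summing (17) gives
$$UF=a+N\mathcal BVF+O(\nu).\tag{18}$$

Insert (18) into (9). The error has degree $O(k)$, so it remains $O(\nu)$ by Lemma 2. We use the identities $U^*\mathcal Ba=\mathbf X\mathcal Ba$, $V^*\mathcal Ba=0$ and $\mathcal BN\mathcal B+\mathcal B=\Lambda N\mathcal B$. Together with (8), they give
$$\begin{aligned}AF&=\mathbf X\mathcal Ba+U^*\Lambda N\mathcal BVF+V^*\mathcal BN\mathcal BVF+O(\nu)\\&=\mathbf X\mathcal Ba+Z(F-F_0)+(S\otimes\bar\Theta)F+O(\nu).\end{aligned}$$
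Since $ZF_0=x+\mathbf X\Lambda a$, this is (15).

The vector $F-Z^{-1}x$ equals $Z^{-1}U^*$ applied to a nearly affine family of size $k^{O(1)}$. So Lemma 3(b) gives the first relation in (16). By (18),
$$a^T\mathbf X^TF=|a|^2+a^T(N\mathcal B+I)VF+O(\nu).$$
The middle term is $O(\nu)$ by Lemma 2(c), which gives the second relation. ∎

### C. Extrapolation below the edge

**Proposition 3.** Let $\delta=\eta^{1/15}$. For large $r$, the event $\mathcal G=\{\|A\|\le\Psi-\delta\}$ has probability less than $\delta$.

*Proof.* Suppose that $\mathbb P(\mathcal G)\ge\delta$. Put $h=2\eta$, $\lambda_1=\Psi+\eta$ and $\lambda_2=\lambda_1+h$. Let $S_1,S_2$ be the corresponding fixed points from Lemma 1. On $\mathcal G$ we have $\lambda_j-A\succeq\delta$.

*Step 1: the fixed points are close.* Let $e$ be a unit top eigenvector of $\bar\Theta$. Let $G_j$ be the $2\times2$ compression of $(\lambda_j-A)^{-1}$ to $\mathbb R^2\otimes e$. Proposition 2 with $a=0$ and $x,x'\in\mathbb R^2\otimes e$ gives
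$$\big\|1_{\mathcal G}\big(G_j-(\lambda_j-S_j)^{-1}\big)\big\|_2\le\nu,\qquad j=1,2.$$
As $\mathbb P(\mathcal G)\ge\delta$, there is an outcome in $\mathcal G$ at which both differences are $O(\nu)$. At this outcome $\|G_j\|\le\delta^{-1}$, and the resolvent identity gives $\|G_1-G_2\|\le h\delta^{-2}$. Since $0\prec\lambda_j-S_j\preceq3$, we obtain the deterministic bounds
$$\lambda_j-S_j\succeq\delta/2,\qquad\|S_1-S_2\|\le Ch\delta^{-2}.\tag{19}$$

*Step 2: $\Lambda$ stays away from $\mathcal B$.* Let $g>0$ be the smallest eigenvalue of $\Lambda(\lambda_1,S_1)-\mathcal B$, with unit eigenvector $a$. Apply Proposition 2 with this $a$ and $x=0$. By (15), on $\mathcal G$ we have $|F|\le\delta^{-1}g|\mathbf Xa|+O(\nu)$. By (16), $1\le|\mathbf Xa|\,|F|+O(\nu)$. Integrating over $\mathcal G$ and using $\mathbb E|\mathbf Xa|^2\le4$, we find
$$\delta\le\mathbb P(\mathcal G)\le4g/\delta+\nu.$$
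Hence $g\ge\delta^2/8$.

*Step 3: extrapolation.* Consider the segment
$$\lambda(t)=\lambda_1-th,\qquad S(t)=S_1+t(S_1-S_2),\qquad-1\le t\le1.$$
It passes through the two fixed points at $t=-1$ and $t=0$. By (19), $\|Z'\|\le Ch\delta^{-2}$, so $\delta/4\preceq Z\preceq4$ along the segment. Differentiating $\Lambda=m(Z^{-1})^{-1}$ gives
$$\|\Lambda'\|\le Ch\delta^{-4},\qquad\|\Lambda''\|\le Ch^2\delta^{-9}.$$
Since $h\delta^{-6}\to0$, Step 2 shows that $\Lambda-\mathcal B\succeq\delta^2/16$ throughout. From $N''=2N\Lambda'N\Lambda'N-N\Lambda''N$ and $\operatorname{Tr}_n\mathcal B^2\preceq r$, we obtain $\|T''\|\le Ch^2\delta^{-14}$. Consequently
$$T(1)\preceq2T(0)-T(-1)+\xi=S(1)+\xi,\qquad\xi=Ch^2\delta^{-14}.$$

Now add $\xi$ to both $\lambda(1)$ and $S(1)$. This increases $Z$ by $\xi\,I_2\otimes(I-\bar\Theta)\succeq0$, so it does not increase $T$. The pair $(\lambda(1)+\xi,\,S(1)+\xi)$ is therefore feasible. But for large $r$,
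$$\lambda(1)+\xi=\Psi-\eta+C\eta^{16/15}<\Psi,$$
which contradicts the definition of $\Psi$. ∎

### D. Combining the estimates

Let $\lambda=\Psi+\eta$ and $\mathcal E=\{\|A\|>\lambda\}$. Lemma 4 and Proposition 1 give
$$\mathbb E(1_{\mathcal E}\|A\|)\le\lambda\,\mathbb P(\mathcal E)+Ck^{-1/4}.$$
Hence $\mathbb E(\|A\|-\Psi)_+\le Ck^{-1/4}$. Proposition 3 and $\Psi\le2$ give
$$\mathbb E(\Psi-\|A\|)_+\le3\delta=3k^{-1/30}.$$
Adding the truncation error from Section III-B, we conclude that
$$\mathbb E\big|\|\Delta\|-\Psi\big|\le Cr^{-c},\qquad c=\min(\alpha/30,\beta/2).$$
Since $\Psi\ge1/3$, undoing the normalization gives (1). The bounds (2) were proved in Lemma 1. This completes the proof of Theorem 1.

Corollary 1 follows by applying (1) to both $W$ and $W_G$, which have the same $\Psi$. Corollary 2 follows from (1) and the upper bound in (2). ∎
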